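# A fourth-root speed limit for monotone group reciprocity

Claude

*Autonomous unpublished manuscript*

*People who know another group only through a stereotype cannot single out its free-riders. They can only turn against the whole group, and they must do so quickly without being provoked by honest mistakes. We ask how fast this can happen in a model of two large groups whose members react to their latest experience. If better treatment never makes people less helpful, lasting cooperation requires a response time that grows with group size. We identify the fastest possible growth rate, and attain it with a population kept close to a tipping point.*

**Stewart and Raihani found that group reciprocity based on linear strategies breaks down when stereotypes are coarse. We determine how far nonlinear strategies can improve on this. We consider two groups of $n$ players who meet at random, err at a fixed rate, and respond to the help they received in the last round. We require that no mutant gain more than a small fixed amount per encounter over a horizon of $T$ turns. For large $n$, no linear strategy maintains a positive stereotype under this requirement, at any horizon. For monotone strategies, a horizon of order $(n/\log n)^{1/4}$ is necessary and sufficient, provided the relationship between the groups lasts between $n^4$ and $\exp(n^{1/10})$ rounds. Necessity also holds for all longer relationships. Without monotonicity, a horizon independent of $n$ suffices.**

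## Introduction

Reciprocity is difficult in large groups, because retaliation cannot easily be aimed at the person who provoked it [2]. Stereotyping poses this problem in a sharp form. In the model of Stewart and Raihani [1], a player helps members of another group with a probability that is linear in the help she received from that group. Even with endless play and vanishing noise, the share of cooperative strategies that resist invasion tends to zero as the group grows. Generalized reciprocity shows a similar decline [3].

One remedy is to let a defection spread until it returns to harm the defector [4–6]. Frequent mistakes make this hard. Among $n$ partners, one defector changes the help a player receives by at most one act on average, while mistakes change it by order $\sqrt n$. In many large games, noise makes individuals negligible or demands great patience of them [7, 8]. Group reciprocity has a special feature, however. Each round contains $n^2$ encounters, so one defector's effect on the total is comparable to the noise in that total. The group holds evidence that none of its members holds alone.

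How quickly such evidence can be pooled has been studied in distributed computing, without incentives. One agent's opinion can spread in polylogarithmic time if agents have memory [9] or, in the absence of noise, follow a non-monotone rule [10]. For memoryless agents who update in parallel, an almost linear lower bound is known when each observes a bounded number of others [11]. Consensus times are also known for fixed monotone rules under asynchronous updating [12]. These results do not cover group reciprocity, where each player makes $n$ noisy observations and remembers only one round.

In this paper we allow any response to the number of helpful acts received. We fix the error rate, and ask how long a mutant's horizon must be before her advantage falls below a fixed tolerance. We show that an exponential response sustains almost maximal cooperation, for $\exp(n^{1/10})$ rounds, at a horizon of order $(n/\log n)^{1/4}$. We then prove our main result: no monotone strategy that keeps stereotypes positive over $n^4$ or more rounds can improve on this horizon by more than a constant factor. Finally, we construct a non-monotone strategy whose required horizon does not grow with $n$.

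## Results

We fix an error rate $0<\epsilon<1/2$ and payoffs $B>C>0$, and take $n$ sufficiently large. Unless we say otherwise, implied constants depend only on $\epsilon$, $B$ and $C$. Logarithms are natural, and we write

$$w=(n/\log n)^{1/4}.$$

**Game dynamics between groups:** Two groups of $n$ players alternate as donors and recipients. In each round every recipient has $n$ anonymous encounters, each with a donor drawn independently and uniformly at random. Helping costs the donor $C$ and gives the recipient $B$.

A *strategy* is a list $p_0,\dots,p_n\in[0,1]$. A donor who was helped $k$ times in the last round intends to help with probability $p_k$, independently in each encounter. Each intention is independently reversed with probability $\epsilon$, so she actually helps with probability

$$f(k)=\epsilon+(1-2\epsilon)p_k. \tag{1}$$

The strategy is *monotone* if $p_0\le\dots\le p_n$. It is *linear* if $p_k=r+sk/n$, as in [1].

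**Invasion over a finite horizon:** All players use a resident strategy. Their helping probabilities in the opening round may be set freely in $[\epsilon,1-\epsilon]$. After a round chosen uniformly from the first $L$, one of its recipients becomes a mutant for $T$ turns. A turn is a round of giving followed by a round of receiving. Thus $L$ measures the duration of the relationship between the groups, and $T$ is one individual's horizon. The case $L=\infty$ means that the mutant arrives in the stationary state.

In each turn the mutant chooses her helping probability in $[\epsilon,1-\epsilon]$, and may use the entire history of both groups to do so. The *defector* is the mutant who always chooses $\epsilon$.

We measure payoffs in expectation, per encounter, averaged over the $T$ turns. Following [1], the mutant's advantage is

$$\Delta=\pi_m-\gamma\pi_r-(1-\gamma)\pi_r^\dagger. \tag{2}$$

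Here $\pi_m$ is her payoff, $\pi_r$ is the payoff of the residents in her group, and $\pi_r^\dagger$ is what they would earn without a mutant. The weight $\gamma\in[0,1]$ describes in-group imitation, and $\gamma=0$ gives the usual Nash comparison. All our results hold for every $\gamma$.

A strategy is *$\eta$-resistant* if $\Delta\le\eta$ for every mutant. Some tolerance is needed at finite horizons [13]. We write $\Pi$ for the mean helping probability of the mutant's group over the same turns when no mutant is present. The *warmth* of the stereotype is $2\Pi-1$. We write $\bar u$ for the mean amount by which the mutant's helping probability falls short of its maximum, $1-\epsilon$.

**Linear strategies:** Errors damp every linear response. For any linear strategy, and any $T$ and $L$, the defector's advantage is

$$\Delta=C(\Pi-\epsilon)+O(1/n) \tag{3}$$

(see Methods). She saves the whole avoidable cost of cooperating and suffers almost no retaliation.

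**Cooperation at a tipping point:** Now suppose each refusal that a player experiences multiplies her probability of intending to refuse by a fixed factor:

$$p_k=\max\{0,\;1-e^{-\lambda(k-k_*)}\},\qquad \lambda=\frac12\sqrt{\frac{\log n}{n}}. \tag{4}$$

The threshold $k_*=(1-\epsilon)n+O(\sqrt{n\log n})$ is specified in Methods. It depends only on $n$ and $\epsilon$.

**Theorem 1.** *Let residents use Eq. 4, starting from helping probability $1-\epsilon$, and let $L,T\le\exp(n^{1/10})$. Then $\Pi\ge1-\epsilon-O(n^{-1/2})$, and every mutant satisfies*

$$\Delta\le-(1-\gamma)(B-C)\,\bar u+O\!\left(\frac wT+n^{-1/20}\right).$$

When $T/w\to\infty$ within this range, the largest possible advantage therefore tends to zero. If $\gamma$ is also bounded away from one, a mutant who withholds a fixed share of her help is strictly disfavoured.

The strategy places the population just short of a tipping point, where one person can start a cascade, as in threshold models of collective behaviour [14]. At distance $z$ from that point, the expected number of refusals per recipient grows by about $z^2/w^2$ per round. A defector adds a constant to this growth, and so drives the population through the bottleneck in about $w$ rounds. This is the familiar passage time near a saddle-node bifurcation [15].

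**A speed limit for monotone strategies:** A steeper or more irregular response might be expected to act faster. Our main result rules this out.

**Theorem 2.** *For every monotone strategy, every opening round, every $T\ge1$ and every $n^4\le L\le\infty$, the defector's advantage satisfies*

$$\Delta\ge C(\Pi-\epsilon)-O\!\left(\frac Tw\right).$$

The constant does not depend on the strategy. The proof distinguishes two kinds of population state. Where the population fluctuates strongly, the defector is hidden in the fluctuations. Where it fluctuates weakly, either she must cross a slow stretch of length $w$, or the residents would soon have left that state on their own.

**Non-monotone strategies:** The limit in Theorem 2 depends on monotonicity.

**Theorem 3.** *For every $\eta>0$ there are $T_0$ and $n_0$, depending only on $\eta,\epsilon,B,C$, with the following property. For each $n\ge n_0$ there is a strategy for which $\Pi\ge1-\epsilon-\eta$ and every mutant satisfies*

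$$\Delta\le\eta-(1-\gamma)(B-C)\,\bar u,$$

*for all $T\ge T_0$, all $L\le\infty$ and every opening round.*

This strategy still remembers only one count. Small differences in generosity serve as a shared clock, which lets the population accumulate evidence and then vote on it (see Supplementary Information).

To compare the three classes, fix $0<\eta<C(\tfrac12-\epsilon)$ and let $n^4\le L\le\exp(n^{1/10})$. The table gives the shortest horizon at which an $\eta$-resistant strategy can have positive warmth, with constants that now also depend on $\eta$.

| Strategies | Shortest horizon for large $n$ |
|---|---|
| Linear | none suffices |
| Monotone | $\Theta\big((n/\log n)^{1/4}\big)$ |
| Unrestricted | $O(1)$ |

**Small shocks:** Deterrence also makes cooperation fragile. Consider any monotone $\eta$-resistant strategy with $\eta<C(\Pi-\epsilon)$. In place of a mutant, let a shock lower every donor's helping probability by $1/n$ for $T$ turns. Then mean cooperation over those turns falls, in at least one group, by at least

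$$\frac{C(\Pi-\epsilon)-\eta}{B}-O(1/n). \tag{5}$$

## Discussion

The cost of a coarse stereotype depends on the shape of the response to it. At a fixed error rate, linear responses cannot deter a defector in a large group. Monotone responses can do so using the same memory, and they need a horizon that grows slightly more slowly than the fourth root of group size.

Two themes of [1] persist. The first is pessimism. Under Eq. 4 the warmth tends to its maximum, $1-2\epsilon$, while the judgement bias $\frac4{n+1}\sum_k(p_k-k/n)$ tends to the negative value $4\epsilon-2$. The second is sensitivity to shocks. By Eq. 5, a monotone population that responds to one defector must also respond to a vanishingly small decline in everyone's ability to help.

Our constructions give approximate resistance to invasion, and they are tuned to $n$ and $\epsilon$. We do not show that imitation would discover them, and our estimates are asymptotic. Theorem 2 is unaffected by the first two qualifications, since it applies to every monotone strategy. For relationships longer than $\exp(n^{1/10})$ rounds, it remains open when that lower bound is attained.

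## Methods

Here we prove Eqs. 3 and 5 and Theorems 1 and 2. The letter $c$ denotes a positive constant whose value may change from line to line.

**The population state:** The *state* in a round is the sum of the donors' helping probabilities. It lies in $I=[\epsilon n,(1-\epsilon)n]$. Given state $x$, the recipients' counts $k_1,\dots,k_n$ are independent $\mathrm{Bin}(n,x/n)$ variables. Without a mutant the next state is $S(x)=\sum_i f(k_i)$. Define

$$F(x)=\mathbb E\,S(x),\qquad v(x)=F(x)-x,\qquad \sigma^2(x)=\operatorname{Var}S(x).$$

Generate each count as the number of $n$ uniform variables that fall below $x/n$. This defines $S$ on all of $[0,n]$ at once. For a monotone strategy, every realization of $S$ is non-decreasing.

Number the rounds so that the mutant first gives in round 1. Write $Z_j$ for the state with the mutant and $X_j$ for the state without her. With independent copies $S_j$ of $S$,

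$$Z_0=X_0,\qquad X_{j+1}=S_j(X_j),\qquad |Z_{j+1}-S_j(Z_j)|\le1. \tag{6}$$

Conditional expectations at round $j$ are taken after its state is determined and before its encounters are drawn. Every vector of counts has positive probability from every state in $I$, so the stationary distribution is unique. Bounds that are uniform in finite $L$ therefore extend to $L=\infty$.

**Payoff to an invader:** A donor's *shortfall* is $1-\epsilon$ minus her helping probability. It is at most $\kappa=1-2\epsilon$. Let $d_1$ and $d_2$ be the mean shortfalls of residents in the mutant's group and in the other group. Let $d_1^0$ and $d_2^0$ be their values without a mutant. Eq. 2 becomes

$$\Delta=\gamma C(\bar u-d_1)+(1-\gamma)\big[C(\bar u-d_1^0)-B(d_2-d_2^0)\big].$$

Both constructions will use the following consequence:

$$d_2^0\le\zeta\ \text{ and }\ \bar u\le\min(d_1,d_2)+\zeta\quad\Longrightarrow\quad\Delta\le2B\zeta-(1-\gamma)(B-C)\bar u. \tag{7}$$

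For the defector $\bar u=\kappa$, so

$$\Delta=C(\Pi-\epsilon)-\gamma C(d_1-d_1^0)-(1-\gamma)B(d_2-d_2^0). \tag{8}$$

For a linear strategy, $F$ is affine with slope at most $1-2\epsilon$ in absolute value. Eq. 6 gives $|\mathbb EZ_j-\mathbb EX_j|\le1/(2\epsilon)$ by induction, and Eq. 3 follows from Eq. 8.

Under the shock, the state follows $X'_{j+1}=S_j(X'_j)-1$. For a monotone strategy, induction gives $X'_j\le Z_j$, where $Z$ is the process with a defector. Eq. 8 and $\Delta\le\eta$ imply $\max_i(d_i-d_i^0)\ge[C(\Pi-\epsilon)-\eta]/B$. This proves Eq. 5.

**Barriers:** A stretch of adverse drift is hard for a monotone population to cross.

**Lemma 1.** *Let the strategy be monotone. Suppose $v\le-a$ and $\sigma^2\le V$ on $[\ell,\ell+W]\subset[0,n]$, where $0<a\le1$ and $V,W\ge1$. Put $\theta=a/(2V)$. Without a mutant:*

*(i) From a state at most $\ell$, the probability of reaching $[\ell+W,n]$ within $t$ rounds is at most $(t+1)e^{-\theta W}$.*

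*(ii) From any state, the expected number of visits to $[\ell+W-1,\ell+W]$ in $t$ rounds is at most $8Va^{-2}(1+te^{-\theta W})$.*

*The mirror-image statements hold if $v\ge a$.*

*Proof.* Let $h(x)=\min\{1,e^{\theta(x-\ell-W)}\}$. Since $e^z\le1+z+z^2$ for $|z|\le1$, independence gives $\mathbb Ee^{\theta(S(x)-F(x))}\le e^{\theta^2\sigma^2(x)}$. Hence $\mathbb Eh(S(x))\le e^{-\theta a/2}h(x)$ on the interval. Above it, $\mathbb Eh(S(x))\le1=h(x)$. Below it, monotonicity gives $\mathbb Eh(S(x))\le\mathbb Eh(S(\ell))\le e^{-\theta W}$.

Thus $h(X_j)$ increases by at most $e^{-\theta W}$ per round in expectation, and optional stopping gives (i). At each visit counted in (ii), it decreases in expectation by at least $\theta a/4$. Since $0\le h\le1$, summing over rounds gives (ii). ∎

**Proof of Theorem 1:** We work with the total shortfall $y=(1-\epsilon)n-x$. Under Eq. 4, a resident's shortfall is $\min\{\kappa,g\}$, where $g=\kappa e^{-\lambda(k-k_*)}$.

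*Step 1: choosing the threshold.* The binomial generating function gives

$$H(y):=n\,\mathbb Eg=n\kappa e^{\lambda(k_*-n)}\big[1+(e^\lambda-1)(\epsilon+y/n)\big]^n=H(0)(1+\beta y/n)^n,$$

where $\beta=(e^\lambda-1)/(1+\epsilon(e^\lambda-1))\sim\lambda$. Put

$$\delta=n^{-1/20},\qquad y_c=\frac n{n-1}\Big(\frac1\beta+\delta\Big)\sim2w^2,$$

and define $k_*$ by $H(y_c)=y_c-\delta$. Taking logarithms shows that $k_*=(1-\epsilon)n+O(\sqrt{n\log n})$.

Since $H'=H/(1/\beta+y/n)$, we have $H'(y_c)=1$. On $[0,4y_c]$ we have $H(y)\sim y_ce^{y/y_c-1}$ uniformly, and $H''=\Theta(w^{-2})$. Writing $z=y-y_c$, there are therefore constants $0<c_1\le1\le c_2$ such that

$$c_1z^2/w^2\le H(y)-y+\delta\le c_2z^2/w^2\qquad(0\le y\le4y_c). \tag{9}$$

The logarithm of the moment generating function of $k$ has second derivative at most $n/4$. Hence, for $m=2,3$,

$$\mathbb Eg^m\le e^{m(m-1)n\lambda^2/8}(\mathbb Eg)^m=n^{m(m-1)/32}(H/n)^m.$$

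Let $\bar H=n\,\mathbb E\min\{\kappa,g\}$ be the true mean of the next total shortfall. Using $(g-\kappa)_+\le g^3/\kappa^2$, we obtain

$$\sigma^2\le H^2n^{-15/16},\qquad0\le H-\bar H\le\kappa^{-2}H^3n^{-29/16}. \tag{10}$$

On $[0,4y_c]$ this gives $\sigma^2\le n^{1/16}$ and $H-\bar H=o(\delta)$.

*Step 2: cooperation lasts.* Let $W=w\sqrt{\delta/(2c_2)}$. By Eq. 9, the shortfall has drift at most $-\delta/2$ on $[y_c-W,y_c]$. Lemma 1(i) applies with

$$\theta W=\Theta(\delta^{3/2}wn^{-1/16})=\Theta\big(n^{9/80}(\log n)^{-1/4}\big).$$

Because $9/80>1/10$, a resident population started at $y=0$ stays below $y_c$ for $L+2T$ rounds, except with probability at most $1/n$. So $d_1^0,d_2^0=O(n^{-1/2})$, which proves the bound on $\Pi$.

*Step 3: beyond the tipping point, collapse is fast.* Suppose $4y_c\le y\le n^{4/5}$. We have $H(4y_c)\sim e^3y_c$, and $H(y)/y$ is increasing in this range, so $H(y)\ge4y$. Eq. 10 and monotonicity of $\bar H$ give

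$$\bar H(y)\ge(1-o(1))\min\{H(y),n^{9/10}\}\ge3y.$$

By Chernoff's inequality, the next total shortfall is at least $2y$ except with probability $e^{-cy}$, whatever the mutant does.

If $y\ge n^{4/5}$, Hoeffding's inequality puts all counts below $k_*$, except with probability $ne^{-cn^{3/5}}$. Every resident donor then has shortfall $\kappa$.

Now consider a block of $T'\le n$ turns, starting from any state. Let $Y_j$ be the total shortfall with the mutant, and let $\tau$ be the first round with $Y_\tau\ge4y_c$. Except with probability $O(n^{-2})$, all resident donors have shortfall $\kappa$ from round $\tau+O(\log n)$ to the end of the block.

*Step 4: the mutant can withhold little before collapse.* Let $u_j$ be her shortfall in round $j$, set to zero when she is a recipient. Fix $j<\tau$, put $z=Y_j-y_c$, and let $\hat u$ be the conditional mean of $u_{j+1}$.

The conditional mean of $Y_{j+1}$ is at least $(1-1/n)\bar H(Y_j)+\hat u$. By Eqs. 9 and 10, the conditional mean of $Y_{j+1}-y_c$ is therefore at least

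$$z+D-2\delta,\qquad\text{where } D=c_1\hat u\,(1+z^2/w^2).$$

Its conditional variance is $O(n^{1/16})$, by Eq. 6.

Take $\phi(z)=w\arctan(z/w)$, so that $0<\phi'\le1$ and $|\phi''|\le1/w$. Since $|z|=O(w^2)$, we have $D=O(1+|z|)$. Consequently $\phi'\ge c/(1+z^2/w^2)$ on $[z,z+D]$, and $\phi(z+D)-\phi(z)\ge c\hat u$. Taylor expansion about the conditional mean gives

$$\mathbb E\big[\phi(Y_{j+1}-y_c)-\phi(z)\,\big|\,\text{past}\big]\ge c\hat u-2\delta-O(n^{1/16}/w)\ge c\hat u-3\delta.$$

The range of $\phi$ has length $\pi w$. Summing over $j<\min(\tau,2T')$ therefore yields

$$\mathbb E\sum_{1\le j\le\min(\tau,2T')}u_j=O(w+\delta T').$$

Together with Step 3, this shows that her expected total shortfall in the block exceeds that of a resident of either group by at most $O(w+\delta T')$. Split $T$ into $\lceil T/n\rceil$ blocks, and note that $w/n\le\delta$. We obtain $\bar u\le\min(d_1,d_2)+O(w/T+\delta)$, and Eq. 7 completes the proof. ∎

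**Slow variation of monotone responses:** For the rest of Methods the strategy is an arbitrary monotone one. However sharply individuals respond, sampling smooths the response of the population.

**Lemma 2.** *There is a constant $A_1$ such that, for $x\in I$ and $|y-x|\le5w$,*

$$|F'(y)-F'(x)|\le\frac{A_1}wF'(x)+n^{-2},\qquad\sigma^2(y)\le2\sigma^2(x)+1,\qquad\sigma^2(y)\ge cF'(y)^2.$$

*Proof.* We have $F'(x)=n\,\mathbb E[f(k+1)-f(k)]$ with $k\sim\mathrm{Bin}(n-1,x/n)$. By monotonicity, this is an average of non-negative terms.

For $m\in\{n-1,n\}$ and $q=x/n$, the logarithm of the $\mathrm{Bin}(m,q)$ mass at $k$ has $x$-derivative $(k-mq)/(nq(1-q))$. If $|k-x|\le3\sqrt{n\log n}$, this derivative is $O(w^{-2})$ throughout the window. These masses therefore change by a factor $1+O(1/w)$ between $x$ and $y$. The other values of $k$ have total mass at most $2n^{-8}$ under either law, by Hoeffding's inequality.

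This proves the first bound. It also proves the second, since $\sigma^2(y)\le n\,\mathbb E_y(f(k)-F(x)/n)^2$. For the third, take $k\sim\mathrm{Bin}(n,y/n)$ and apply Cauchy–Schwarz to $F'(y)=n\operatorname{Cov}(f(k),k)/\operatorname{Var}k$. ∎

**Where a resident population can stay:** Put $\nu=w/(100\log n)$, and call a state *quiet* if $\sigma^2\le\nu$ there. Call a cell $[m-1,m]$, with $m\in\{1,\dots,n\}$, *rare* if the expected number of visits to it in $n^4$ rounds is at most $A_0n^2$, from every starting state and without a mutant. Here $A_0$ is a sufficiently large constant. Let $A_2=6A_1+10$.

**Lemma 3.** *Suppose $x\in I$ lies in no rare cell. Then $|v(x)|\le n^{2/3}$. If $x$ is also quiet, then $v\ge-A_2$ on $[x-2w,x-w]$.*

*Proof.* Let $x\in[m-1,m]$. Lemma 2 and $\sigma^2\le n$ give $F'=O(\sqrt n)$ near $x$. If $v(x)<-n^{2/3}$, then $v(m)\le-n^{2/3}/2$. By monotonicity and Hoeffding's inequality, any state at most $m$ is then followed by a state below $m-1$, except with probability $e^{-cn^{1/3}}$. The expected number of visits in $n^4$ rounds is at most two, so the cell is rare. The case $v(x)>n^{2/3}$ is symmetric.

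Now let $x$ be quiet. Within $5w$ of $x$ we have $\sigma^2\le3\nu$. We use Lemma 1 there with $a=1$, $V=3\nu$ and $W=w$, so that $e^{-\theta W}\le n^{-16}$. By part (ii), either of the following conditions would make the cell rare:

$$v\le-1\ \text{ on }[x-w,x+1],\qquad\text{or}\qquad v\ge1\ \text{ on }[x-1,x+w]. \tag{11}$$

Hence neither holds.

We next show that $F'(x)\le1+(A_1+2)/w$. Otherwise Lemma 2 gives $v'\ge1/w$ within $5w$ of $x$. The failure of both conditions in Eq. 11 then implies $v(x+1)>-1$ and $v(x-1)<1$. So $v\ge1$ on $[x+3w,x+4w]$, while $v\le-1$ on $[x-4w,x-3w]$, and $v$ has a zero $x_0$ between these intervals.

For $y\in J=[x-4w,x+4w]$ we then have $|F(y)-x_0|\ge|y-x_0|$ and $\sigma^2(y)\ge c$. Thus $(X_j-x_0)^2$ gains at least $c$ per round in expectation while $X_j\in J$. After its first visit to the cell, the population therefore leaves $J$ in expected time at most $n^2/c$. By Lemma 1(i), it subsequently returns to the cell within $n^4$ rounds with probability at most $2n^{-12}$. The cell is rare, a contradiction.

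Lemma 2 now gives $v'\le(2A_1+3)/w$ within $5w$ of $x$. If $v(y)<-A_2$ for some $y\in[x-2w,x-w]$, then $v\le-1$ on $[y,x+w]$. This implies the first condition in Eq. 11, which we have excluded. ∎

**Hiding a defector in the noise:** At a state that is not quiet, the next state can be lowered by one while barely changing its distribution. We use the classical device of splitting a random variable with a fair coin (see [16]). We write $\mathrm{KL}$ for the relative entropy between two laws.

**Lemma 4.** *If $x\in I$ is not quiet, then $S(x)$ can be coupled with a variable $S^*$ such that*

$$\mathbb P\big(S^*>S(x)-1\big)\le e^{-c\nu},\qquad\mathrm{KL}\big(S^*\,\|\,S(x)\big)=O(1/\nu).$$

*Proof.* Group the summands of $S(x)$ into blocks of $\lceil n/\sigma^2(x)\rceil$ terms, setting any remainder aside. Each block sum has variance in $[1,5/4]$, and there are at least $\nu/2$ blocks. Generate each block sum by drawing two independent copies and tossing a fair coin. Take the larger copy on heads and the smaller on tails. This gives the correct distribution.

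The difference $D$ between the copies is a sum of independent centred terms bounded by one. So $\mathbb ED^2\ge2$ and $\mathbb ED^4\le3(\mathbb ED^2)^2+\mathbb ED^2$. The Paley–Zygmund inequality gives $\mathbb P(|D|\ge1)\ge1/14$. Hence the number $N$ of blocks with $|D|\ge1$ is at least $\nu/50$, except with probability $e^{-c\nu}$.

If $N\ge\nu/50$ and at least one of these $N$ coins shows heads, turn a uniformly chosen such head to tails. Otherwise change nothing. Let $S^*$ be the resulting total. The first claim follows.

For the second, condition on all the copies, with $N\ge\nu/50$. At a configuration with $h$ heads, the modified law of the $N$ coins has density

$$\varrho=\frac{N-h}{h+1}+\mathbf 1_{\{h=0\}}$$

relative to the uniform law. If $h\ge N/4$, then $|\varrho-1|\le4|N-2h-1|/N$. The remaining configurations have uniform probability at most $e^{-N/8}$ and satisfy $|\varrho-1|\le N$. Therefore $\mathrm{KL}\le\mathbb E(\varrho-1)^2=O(1/N)$ for the coins. Averaging over the copies and passing to the total cannot increase relative entropy. ∎

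**Proof of Theorem 2:** We may assume $T\le w$, since otherwise the bound is trivial. We show that the defector is unlikely to lower the state appreciably.

*Step 1: typical resident paths.* Let $\mathcal E$ be the set of paths $(x_0,\dots,x_{2T})$ that visit a rare cell or take a step larger than $2n^{2/3}$. The arrival time is uniform over $L\ge n^4$ rounds, and there are $n$ cells. So for each $j$, the probability that $X_j$ lies in a rare cell is at most

$$n\cdot A_0n^2\lceil L/n^4\rceil/L=O(1/n).$$

Lemma 3 and Hoeffding's inequality bound the steps from all other states. Thus $\mathbb P(X\in\mathcal E)\le n^{-1/2}$.

*Step 2: a comparison chain.* Let $X^*$ start at $X_0$. It moves by the resident law at quiet states, and by the law of $S^*$ from Lemma 4 at all others. By the chain rule, the relative entropy of its path with respect to that of $X$ is $O(T/\nu)=O(T\log n/w)$. For any $\mu>0$, the variational inequality for relative entropy gives

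$$\mu\,\mathbb P(X^*\in\mathcal E)\le\mathrm{KL}(X^*\,\|\,X)+\log\big(1+e^\mu\,\mathbb P(X\in\mathcal E)\big).$$

Taking $\mu=\frac14\log n$ yields $\mathbb P(X^*\in\mathcal E)=O(T/w)$.

*Step 3: until a quiet state is reached.* Let $\tau$ be the first round at which $X^*$ is quiet, or $2T$ if that is earlier. For $j<\tau$, draw $X^*_{j+1}$ from the conditional law of $S^*$ given the value $S_j(X_j^*)$, using the same maps $S_j$ that drive $Z$. Except with probability $2Te^{-c\nu}$, induction gives

$$X^*_{j+1}\le S_j(X^*_j)-1\le S_j(Z_j)-1\le Z_{j+1}\qquad(j<\tau).$$

So, with probability $1-O(T/w)$, we have $Z_j\ge X_j^*\ge X_0-4Tn^{2/3}$ for all $j\le\tau$, and $X^*_\tau$ lies in no rare cell.

*Step 4: after a quiet state is reached.* Condition on such a history up to $\tau<2T$, and put $x=X^*_\tau$. By Lemmas 2 and 3, we have $v\ge-A_2$ and $\sigma^2\le3\nu$ on $[x-2w,x-w]$.

Let $\psi(z)=\big((x-w-z)_+\big)^2$. If $Z_j=x-w-r$ with $0\le r\le w$, then Eq. 6 gives

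$$\mathbb E[\psi(Z_{j+1})\mid\text{past}]\le(r+A_2+1)^2+3\nu\le\psi(Z_j)+O(w).$$

If $Z_j>x-w$, monotonicity gives the same bound as for $r=0$. Now $\psi(Z_\tau)=0$, while $\psi\ge w^2$ below $x-2w$. By optional stopping, $Z$ falls below $x-2w$ between rounds $\tau$ and $2T$ with probability $O(Tw/w^2)=O(T/w)$.

*Step 5: payoffs.* Steps 3 and 4 give $\mathbb EZ_j\ge\mathbb EX_0-O(nT/w)$ for all $j\le2T$. Step 1 gives $\mathbb EX_j\le\mathbb EX_0+O(nT/w)$. Hence $d_i-d_i^0\le O(T/w)$ for $i=1,2$, and Eq. 8 proves the theorem. ∎

## Supplementary Information

Here we prove Theorem 3. The construction combines review strategies [17] with the method of listening and then amplifying by majority [9]. Both ordinarily require players to count rounds and store evidence. Our strategy keeps the clock and the evidence in the population's level of cooperation.

Fix a large integer $K$ and let $M=K^2$. Below, $o(1)$ refers to $n\to\infty$ with $K$ fixed, uniformly over starting states and mutants. Constants in $O(\cdot)$ do not depend on $K$.

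### The strategy

Partition $[0,1]$ into intervals, called *zones*, in the order

$$P_1,\dots,P_M,\ R_0,R_1,\dots,R_K,\ V_1,V_2,V_3.$$

These serve for punishment, review and voting. Choose the zones, a marked point $q$ in each, and a number $\rho>0$, all independently of $n$. We require $[q-2\rho,q+2\rho]$ to lie inside its zone. This interval must also lie in $[\epsilon,\epsilon+1/K]$ for the zones $P_i$, and in $[1-\epsilon-1/K,1-\epsilon]$ for all others. We say that a state $x$ is in a zone when $x/n$ is.

Let $q$ be the marked point of the zone containing $k/n$, and let $q^+$ be that of the next zone. We define $f$, and hence $p$ through Eq. 1, as follows.

| Zone of $k/n$ | $f(k)$ |
|---|---|
| $P_1,\dots,P_M,R_0$ | $q^+$ |
| $R_1,\dots,R_K$ | $q^++(k/n-q)$, truncated to $[q^+-\rho,q^++\rho]$ |
| $V_1$ | $q^++\rho$ if $k\ge nq-2K^{2/3}$, otherwise $q^+-\rho$ |
| $V_2$ | $q^++\rho$ if $k\ge nq$, otherwise $q^+-\rho$ |
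| $V_3$ | $q(R_0)$ if $k\ge nq$, otherwise $q(P_1)$ |

### Recovery from any state

Call the boundaries between zones, together with $q(V_3)$, *breakpoints*. Every value of $f$ is at least $\rho$ from every breakpoint, and $f$ is constant just to each side of a breakpoint. A state is *ambiguous* if it is within $n^{3/5}$ of $nb$ for some breakpoint $b$.

We claim that, from any $Z_0$, the states $Z_1$ and $Z_2$ are both ambiguous with probability $o(1)$. By Hoeffding's inequality, $|Z_{j+1}-F(Z_j)|\le n^{3/5}$ with probability $1-o(1)$. We may therefore assume that $F(Z_0)/n$ is within $2n^{-2/5}$ of a breakpoint. Then $\sigma^2(Z_0)\ge n\rho^2/4$. By the Berry–Esseen theorem, $Z_1$ falls in any given interval of length $o(\sqrt n)$ with probability $o(1)$.

For $x$ within $n^{3/5}$ of $nb$, the same theorem gives

$$\frac{F(x)}n=f_-+(f_+-f_-)\,\Phi\!\left(\frac{x-nb}{\sqrt{nb(1-b)}}\right)+o(1).$$

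Here $f_\pm$ are the values on the two sides of $b$, and $\Phi$ is the normal distribution function. Neither value is a breakpoint. So $F(x)/n$ can be within $2n^{-2/5}$ of a breakpoint only when $x$ lies in one of a fixed number of intervals of length $o(\sqrt n)$. This proves the claim.

Each of the following now holds with probability $1-o(1)$.

- The population reaches an unambiguous state within two rounds.
- From an unambiguous state outside $V_3$, all counts lie in the same zone. The next state is within $\rho n+1$ of $nq^+$, and is unambiguous unless it lies in $V_3$.
- From a state in $V_3$ reached in either way, the next state lies in some $P_i$ or in $R_0$. It is unambiguous, either because the residents respond unanimously or by the claim.
- From there the population advances to a *restart*, meaning a state within $1$ of $nq(R_1)$.

Thus a restart occurs within $2M$ rounds from any state, with probability $1-o(1)$. With the same probability, the *cycle* from one restart to the next lasts between $K$ and $2M$ rounds.

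### Accuracy of the verdict

Number the rounds from a restart. For $0\le i\le K$, let $U_i$ be the state minus $n$ times the marked point of its zone. With probability $1-o(1)$, no truncation occurs during the review. Then

$$U_{i+1}=U_i+\xi_i-u_{i+1}+O(1/K),$$

where $\xi_i$ is the average count minus the state. The shortfall $u_{i+1}$ is set to zero when no mutant is giving.

Each $\xi_i$ is $1/n$ times a sum of $n^2$ conditionally independent centred Bernoulli variables. The Azuma–Hoeffding inequality gives $|\sum_{i<K}\xi_i|\le K^{2/3}/4$, except with probability $2e^{-K^{1/3}/8}$.

Write $\Sigma=\sum_{i=1}^Ku_i$ for the help withheld during the review. In round $K$ the state is in $V_1$, and exceeds the voting threshold by $D=U_K+2K^{2/3}$. Outside the exceptional events, $D\ge K^{2/3}/2$ if there is no mutant, and $D\le-K^{2/3}/2$ if $\Sigma\ge3K^{2/3}$.

Suppose $|D|\ge K^{2/3}/2$. The three voting zones amplify its sign as follows.

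1. By Berry–Esseen, each response in $V_1$ agrees with the sign of $D$ with probability at least $\frac12+cK^{2/3}/\sqrt n$. By Hoeffding's inequality, at least $n/2+\sqrt n$ responses agree, except with probability $e^{-cK^{4/3}}$.
2. The state in $V_2$ is then at least $\rho\sqrt n$ from its threshold, on the same side. Each response now agrees with a probability that exceeds $1/2$ by an amount independent of $n$.
3. With probability $1-o(1)$, the state in $V_3$ is therefore unambiguous and on the same side, and the residents respond unanimously.

So, except with probability $O(e^{-cK^{1/3}})+o(1)$, a cycle contains no punishment if there is no mutant, and contains all $M$ rounds of punishment if $\Sigma\ge3K^{2/3}$.

### Payoffs

Consider a block of between $K^3$ and $2K^3$ turns, starting from any state. It contains $O(K^2)$ cycles. For large $K$, and then large $n$, all the conclusions above hold throughout the block with probability at least $1-1/K$. The rounds outside complete cycles make up a fraction $O(1/K)$ of the block.

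Without a mutant, all shortfalls in complete cycles are at most $1/K$. Hence $d_1^0,d_2^0=O(1/K)$.

With a mutant, consider a complete cycle of length $l\ge K$. In all but $O(1)$ of the rounds outside the review, resident shortfalls are at least $\kappa-1/K$. The mutant's total shortfall therefore exceeds that of a resident of either group by at most $\Sigma+l/K+O(1)$.

If $\Sigma<3K^{2/3}$, then $\Sigma\le3K^{-1/3}l$. Otherwise $l\ge M$, and so $\Sigma\le K\le l/K$. Summing over cycles gives

$$\bar u\le\min(d_1,d_2)+O(K^{-1/3}).$$

Every horizon $T\ge K^3$ splits into such blocks. Theorem 3 follows from Eq. 7 on taking $K$ sufficiently large and $T_0=K^3$. ∎
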